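# A short proof of a discrete variant of Farkas' Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartl and Dubey proved a discrete variant of Farkas' Lemma over a linearly ordered commutative ring, possibly non-associative and non-unital, under a hypothesis on its zero divisors. The ring is assumed to act associatively on the modules. We give a short, self-contained proof of their result in the same generality: if the ring has a zero divisor, the conclusion holds with all multipliers zero, and otherwise a plain induction suffices. A separate refinement of the induction shows that the hypothesis can be dropped, provided the ring is non-zero.

*Keywords:* Farkas' Lemma; linear inequalities; linearly ordered rings and modules; zero divisors

## 1. Introduction

Farkas' Lemma [7] describes the linear inequalities that follow from a finite homogeneous system of linear inequalities. Bartl [1] extended it to vector spaces over linearly ordered skew fields, with the implied inequality taken in a linearly ordered vector space. He later shortened the proof [2,3], and his theorem has been formally verified [6]. Bartl and Dubey [5] adapted the induction of [3] to modules over linearly ordered commutative rings; see also [4].

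The model case is that of an integer matrix $\boldsymbol A$ and an integer vector $\boldsymbol c$. If $\boldsymbol c^T\boldsymbol x\le 0$ for every integer solution of $\boldsymbol{Ax}\le\boldsymbol o$, then $r\boldsymbol c=\boldsymbol A^T\boldsymbol u$ for some integer $r>0$ and some integer vector $\boldsymbol u\ge\boldsymbol o$. The induction produces $r$ as a product of positive pivots. Over a general ring such a product may vanish. For this reason the proof in [5] tests the pivot for being a zero divisor, and its induction step splits into three further cases.

We show that these cases are unnecessary. Under the assumptions of [5], any zero divisor yields a positive scalar that annihilates the whole target module, and this settles the result before the induction begins. Section 3 contains the complete proof. In Section 4 we compare it with earlier work and prove, as a complement, that the result holds over every non-zero linearly ordered commutative ring, with the same assumptions on the modules.

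## 2. Notation

Our setting is that of [5]. A *commutative ring* $R$ is an abelian group with a commutative, biadditive multiplication; neither associativity nor a unit is required. A *zero divisor* is a non-zero $a\in R$ with $ab=0$ for some non-zero $b\in R$. A *module* over $R$ is an abelian group with a biadditive action of $R$ such that $(\lambda\mu)x=\lambda(\mu x)$. Thus, in every module,
$$\lambda(\mu x)=(\lambda\mu)x=\mu(\lambda x).\tag{1}$$

The ring $R$ and a module $V$ are *linearly ordered* if their additive groups carry translation-invariant linear orders, written $\le$ and $\preceq$, such that $\lambda\mu\ge0$ and $\lambda u\succeq0$ whenever $\lambda,\mu\ge0$ and $u\succeq0$. Weak inequalities may therefore be multiplied by non-negative elements.

A mapping $f$ from a module $W$ to $R$ or to $V$ is *linear* if it is additive and $f(\lambda x)=\lambda(fx)$, where $fx$ stands for $f(x)$. For a linear form $\alpha\colon W\to R$ and $u\in V$, we write $\iota u\alpha$ for the mapping $x\mapsto(\alpha x)u$. By (1), this mapping is linear, and so is every scalar multiple of a linear mapping $W\to V$. The zero mapping is denoted by $o$. Empty sums are zero and empty conjunctions are true.

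## 3. The discrete variant of Farkas' Lemma

From now on, $R$ is a linearly ordered commutative ring, $W$ is a module over $R$, and $V$ is a linearly ordered module over $R$. The mappings $\alpha_1,\dots,\alpha_m\colon W\to R$, where $m\ge0$, and $\gamma\colon W\to V$ are linear. The hypothesis of [5] on the ring is the following.

**(H)** There is an $e>0$ in $R$ with $ee>0$ such that every zero divisor $a$ with $0<a<e$ satisfies $ta\ge e$ for some $t\in R$.

**Lemma 1** (Bartl and Dubey [5]). *If $R$ satisfies* (H), *then* (A) *implies* (B):

(A) *Every $x\in W$ with $\alpha_1x\le0,\dots,\alpha_mx\le0$ satisfies $\gamma x\preceq0$.*

(B) *For some $r>0$ in $R$ and some $u_1,\dots,u_m\succeq0$ in $V$,*
$$r\gamma=\iota u_1\alpha_1+\dots+\iota u_m\alpha_m .$$

**Remark 1.** The module $V$ may have torsion. The proof never cancels a scalar in $V$, and it forms no fractions.

**Proof.** Suppose first that $R$ has a zero divisor. Changing signs if necessary, we have $ab=0$ with $0<a\le b$. Then $0\le aa\le ab=0$, so $aa=0$. Since $ee>0$, this forces $a<e$, and (H) gives a $t$ with $ta\ge e$. Put $r=(ta)(ta)$. Then $r\ge ee>0$, whereas (1) gives
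$$ru=t\bigl(t\bigl((aa)u\bigr)\bigr)=0\qquad\text{for all }u\in V.$$
Hence (B) holds with $u_1=\dots=u_m=0$.

Now suppose that $R$ has no zero divisors. We use induction on $m$, for all modules $W$ at once. If $m=0$, then (A), applied to $x$ and $-x$, gives $\gamma=o$, and we take $r=e$.

Let $m\ge1$. If (A) remains true without $\alpha_m$, apply the induction hypothesis and take $u_m=0$. Otherwise some $z\in W$ satisfies $\alpha_iz\le0$ for all $i<m$ and $\gamma z\succ0$. By (A), the scalar $a=\alpha_mz$ is positive. On the submodule $K=\ker\alpha_m$, statement (A) holds with $\alpha_1,\dots,\alpha_{m-1}$ alone. By induction, there are $r>0$ and $u_1,\dots,u_{m-1}\succeq0$ such that
$$\delta=r\gamma-\sum_{i<m}\iota u_i\alpha_i\tag{2}$$
vanishes on $K$. The choice of $z$ gives $\delta z\succeq0$. For every $x\in W$, the vector $ax-(\alpha_mx)z$ lies in $K$, so $a(\delta x)=(\alpha_mx)(\delta z)$. That is,
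$$(ar)\gamma=\sum_{i<m}\iota(au_i)\alpha_i+\iota(\delta z)\alpha_m .$$
As $ar>0$ and all the multipliers are non-negative, this is (B). ∎

## 4. Discussion

### 4.1. Comparison with earlier proofs

The plan of the induction, which either discards the last inequality or uses a vector $z$ showing that it is needed, is Bartl's [3] and is also followed in [5]. Restricting to the kernel of one form is a standard device of linear algebra. We claim neither idea. The first paragraph of our proof is related to [5, Remark 1], which notes that an *associative* ring satisfying (H) has no zero divisors. Our observation is that the underlying computation can always be carried out in $V$, where (1) is available, and that it then proves (B) outright.

This removes from the induction all the work specific to zero divisors. In [5], the induction step treats separately a pivot that is not a zero divisor, a zero divisor at least $e$, and a zero divisor below $e$. Here (H) is applied once, to an element that does not depend on the system of inequalities. No pivot is compared with $e$, and every elimination step ends with the same identity.

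The later paper [4] also works with a hypothesis on the ring. We had access only to an excerpt of [4], and to [5] up to the case distinction just described. We therefore make no detailed comparison with the remainder of either paper.

### 4.2. The hypothesis on the ring

Hypothesis (H) makes the proof short, but the result does not depend on it. The following theorem is not used in Section 3. Its proof repeats the induction above, with every relation multiplied by a small positive scalar.

**Theorem 2.** *Let $R$, $W$, $V$, $\alpha_1,\dots,\alpha_m$ and $\gamma$ be as in Section 3, but assume only $R\ne\{0\}$ in place of* (H). *Then* (A) *implies* (B).

**Remark 2.** The scalar $r$ may now have to be a zero divisor. Let $R=W=\mathbb R[\varepsilon]/(\varepsilon^2)$, ordered with $\varepsilon$ a positive infinitesimal, and let $V=R/\varepsilon R=\mathbb R$. Take $m=1$ and $\alpha_1x=\varepsilon x$, and let $\gamma$ be the quotient mapping. Then (A) holds, but $\iota u_1\alpha_1=o$ for every $u_1\in V$, so (B) forces $r\in\varepsilon R$.

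**Proof.** For $w$ in $R$ or in $V$, with the respective order, we have
$$0<s\le s'\ \text{ and }\ s'w\le0\quad\Longrightarrow\quad sw\le0.\tag{3}$$
Indeed, this is clear if $w\le0$, and otherwise $sw\le s'w$.

Let $1$ be a formal symbol that acts as the identity. The phrase "for all small $s$" means "for all $s$ with $0<s\le s_0$, for some $s_0>0$ in $R$". Consider two statements.

(A′) For every $s>0$ there is a $t>0$ such that every $x\in W$ with $s(\alpha_1x)\le0,\dots,s(\alpha_mx)\le0$ satisfies $t(\gamma x)\preceq0$.

(B′) For all small $s$ there are $r\in R\cup\{1\}$ and $u_1,\dots,u_m\succeq0$ such that
$$sr>0\qquad\text{and}\qquad s\Bigl(r\gamma-\sum_{i\le m}\iota u_i\alpha_i\Bigr)=o.$$

Applying (A) to $sx$ gives (A′) with $t=s$. Statement (B′) gives (B) with the scalar $sr$ and the multipliers $su_i$. It remains to prove that (A′) implies (B′), which we do by induction on $m$, for all $W$ at once.

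If $m=0$, then (A′) and $R\neq\{0\}$ give a $t>0$ with $t\gamma=o$. By (3), applied to $\pm\gamma x$, we have $s\gamma=o$ whenever $0<s\le t$. Take $r=1$.

Let $m\ge1$. If (A′) remains true without $\alpha_m$, apply the induction hypothesis and take $u_m=0$. Otherwise the following holds for some $s>0$, and hence, by (3), for all small $s$:

(∗) For every $t>0$ there is a $z\in W$ with $s(\alpha_iz)\le0$ for all $i<m$ and $t(\gamma z)\succ0$.

On $K=\ker\alpha_m$, statement (A′) holds with $\alpha_1,\dots,\alpha_{m-1}$ alone, and so does (B′) by induction. Fix any $s>0$ small enough for both this instance of (B′) and (∗). We obtain $r$ and $u_1,\dots,u_{m-1}\succeq0$ such that $sr>0$ and $s\delta$ vanishes on $K$, where $\delta$ is given by (2).

Put $s'=\min\{s,sr\}$. Let $t$ be the scalar that (A′) provides for $s'$, let $z$ be the vector that (∗) provides for this $t$, and put $a=\alpha_mz$. By (3), we have $s'(\alpha_iz)\le0$ for all $i<m$. Since $t(\gamma z)\succ0$, statement (A′) forces $s'a>0$. Thus $a>0$, and (1) in $W$ gives
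$$s(ar)=s(ra)=\alpha_m\bigl(s(rz)\bigr)=\alpha_m\bigl((sr)z\bigr)=(sr)a\ge s'a>0 .$$
Moreover $\gamma z\succ0$, so
$$s(\delta z)=(sr)(\gamma z)-\sum_{i<m}\bigl(s(\alpha_iz)\bigr)u_i\succeq0 .$$
Put $u_m=\max\{\delta z,0\}$. Then $su_m=s(\delta z)$, because both sides are zero if $\delta z\prec0$. Evaluating $s\delta$ at $ax-(\alpha_mx)z\in K$, for each $x\in W$, yields
$$s\Bigl((ar)\gamma-\sum_{i<m}\iota(au_i)\alpha_i-\iota u_m\alpha_m\Bigr)=o .$$
Together with $s(ar)>0$, this is (B′). ∎
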